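# NONLINEAR INFINITESIMAL MOMENTS FROM AFFINE STOCHASTIC VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimates of the infinitesimal moments of spot variance point to a diffusion function that grows like a power of the variance, even after allowing for jumps. We ask whether this rules out affine dynamics or only a single affine factor. We show that a stationary sum of independent square-root factors (in general a continuum) can have diffusion function exactly $sx^\gamma$, $\gamma>0$, together with any constant jump intensity and any exponential jump size, if and only if $\gamma\ge1$. Finitely many factors come arbitrarily close on compact ranges. Without jumps, the drift can be linear if and only if $1\le\gamma\le2$. With jumps, we obtain a linear drift for $\gamma=2$, and a linear drift minus an explicit bounded function for $1<\gamma<2$. For continuous models with linear drift that satisfy a boundary condition, we characterize all attainable diffusion functions: the stationary law must lie in Thorin's class for independent factors, and in Bondesson's class for limits of interacting factors. With independent factors and $\gamma>1$, the leverage function cannot stay away from zero at low variance levels.

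Keywords: Spot variance, infinitesimal moments, affine models, CEV, jumps in volatility, leverage effects, generalized gamma convolutions.

## 1 Introduction

One branch of the stochastic volatility literature builds variance from square-root factors, because affine models price derivatives in nearly closed form (Heston, 1993, Duffie et al., 2000). Another estimates flexible variance dynamics and finds that the variance of variance rises faster than a square-root process permits (Jones, 2003, Aït-Sahalia and Kimmel, 2007). This paper asks whether the two are in conflict.

Let $V_t$ denote spot variance. Bandi and Renò (2008), henceforth BR, estimate the equation

$$dV_t=m(V_t)\,dt+\Lambda(V_t)\,dW_t+dJ_t, \tag{1}$$

in which the jumps have intensity $\lambda$ and exponential sizes with mean $\mu$. They regress powers of the increments of $V$ on its level by kernel methods. For the S&P500 they find that a linear $\Lambda^2$ is inferior to the constant-elasticity-of-variance (CEV) function $0.1x^{3/2}$.

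These regressions condition on total variance only. If $V$ is a sum of affine factors, its composition changes with its level, and the regressions need not be linear. *Which functions $m$ and $\Lambda^2$ can arise in this way, and is the CEV function among them?*

The answer has three parts.

First, every function $sx^\gamma$ with $\gamma\ge1$ arises exactly from independent square-root factors, with any constant $\lambda$ and any $\mu$. No smaller positive exponent does (Theorem 7). Hence all infinitesimal moments of order two and higher of the CEV model fitted by BR are those of an affine model. The exact representation uses a continuum of factors, and finite sums approximate it.

Second, the drift can often be matched too. Without jumps, any linear mean-reverting drift is possible whenever $\Lambda^2(x)/x$ is a complete Bernstein function, which covers $1\le\gamma\le2$ (Theorem 3). With jumps, any such drift is possible for $\gamma=2$ (Theorem 6). With jumps and $1<\gamma<2$, our drift differs from a linear one by a bounded function. We do not know whether that term can be removed.

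Third, affine structure does impose restrictions. For continuous models with linear drift we determine them completely, under a boundary condition (Theorems 2 and 8). In that setting, sublinear growth of $\Lambda^2$ is incompatible with any number of factors, even interacting ones. For independent factors, an exponent $\gamma>1$ is incompatible with constant nonzero leverage (Theorem 9).

Section 2 introduces the affine models and their infinitesimal moments. Section 3 treats the continuous case and Section 4 adds jumps. Sections 5 and 6 cover interacting factors and leverage. Tools are in Appendix A and proofs in Appendix B.

Several earlier contributions are related. The passage from a multifactor process to its conditionally averaged coefficients is the projection of Gyöngy (1986) and Brunick and Shreve (2013). We study its range over affine models. That omitted factors may look like nonlinearity is a familiar warning, and Christoffersen et al. (2009) show that two square-root factors already produce stochastic correlation. Barndorff-Nielsen and Shephard (2001) obtain prescribed marginal laws from pure-jump affine factors. Bibby et al. (2005) do so from generally nonaffine diffusions, using the link between marginal law, drift and diffusion function that we also use. Yoshioka (2025) studies continuous superpositions of affine processes.

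Our main tools are two theorems of Bondesson (1992, 2015) on gamma convolutions. The first applies directly to the stationary density of the continuous CEV model with linear drift and $1\le\gamma\le2$. We are not aware of an earlier exact affine representation of a CEV diffusion function, or of an earlier description of the attainable functions.

## 2 The infinitesimal moments of an affine superposition

A *factor* with speed $\kappa>0$, scale $c\ge0$ and inflow $b\ge0$ solves

$$dX_t=(b-\kappa X_t)\,dt+\sqrt{2\kappa cX_t}\,dW_t+dJ_t,$$

where $J$ is compound Poisson with exponential sizes of mean $\mu$. If there are no jumps and $b,c>0$, its stationary law is gamma with shape $b/(\kappa c)$ and scale $c$.

Independent factors of the same type $(\kappa,c)$ add up to a factor of that type. A family of independent factors is therefore described by two measures on $E=(0,\infty)\times[0,\infty)$: the inflow $B$ and the jump intensity $N$ assigned to each set of types.

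**Definition 1.** *Let $B\neq0$ and $N$ be finite measures on $E$ with $\int\kappa^{-1}d(B+N)<\infty$. The* superposition *with these measures is the stationary family $X_t(d\kappa,dc)$ of independent factors constructed in Lemma A.1. Its total is $V_t=X_t(E)$. It is* finite *if $B$ and $N$ have finite support.*

The total is strictly positive at each date, almost surely, and satisfies

$$dV_t=\beta_t\,dt+dM_t+dJ_t,\qquad \beta_t=B(E)-\int\kappa\,dX_t,\qquad \frac{d\langle M\rangle_t}{dt}=Q_t=\int2\kappa c\,dX_t. \tag{2}$$

Here $M$ is a continuous martingale and $J$ has constant intensity $\lambda=N(E)$. Both $\beta$ and $Q$ are affine in the state $X$. We drop the time index for stationary variables.

For $u\ge0$, let $\mathbf E_u[Z]=\mathbf E[Ze^{-uV}]/\mathbf E[e^{-uV}]$, with corresponding probability $\mathbf P_u$, and put

$$\Pi_u=B+\frac{\mu}{1+\mu u}N.$$

Lemma A.1 gives, for Borel $f\ge0$,

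$$\mathbf E_u\int f\,dX=\int\frac{f}{\kappa(1+cu)}\,d\Pi_u. \tag{3}$$

In particular, $V$ and $\beta$ are integrable and, for $u>0$,

$$y(u):=\mathbf E_uV=\int\frac{d\Pi_u}{\kappa(1+cu)},\qquad \tfrac12\mathbf E_uQ=\int\frac{c\,d\Pi_u}{1+cu}, \tag{4}$$

$$\mathbf E_u\beta+\frac{\lambda\mu}{1+\mu u}=\frac u2\,\mathbf E_uQ. \tag{5}$$

**Definition 2.** *A* specification *$(m,\Lambda^2,\lambda,\mu)$ consists of continuous functions $m$ and $\Lambda^2>0$ on $(0,\infty)$ and constants $\lambda\ge0$, $\mu>0$. A superposition with mean jump size $\mu$* reproduces *it if $N(E)=\lambda$, $\mathbf E[\beta|V]=m(V)$ and $\mathbf E[Q|V]=\Lambda^2(V)$.*

We write $a=\Lambda^2/2$ throughout. The definition is motivated by the estimators

$$\widehat\theta^j(x)=\frac{\sum_iK\big((V_{i\Delta}-x)/h\big)\,(V_{(i+1)\Delta}-V_{i\Delta})^j}{\Delta\sum_iK\big((V_{i\Delta}-x)/h\big)},\qquad j\ge1,$$

computed on $[0,T]$. We take $K$ nonnegative, continuous and compactly supported, with $K(0)>0$.

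**Theorem 1 (What the kernel estimators recover.)** *Let a superposition reproduce $(m,\Lambda^2,\lambda,\mu)$, and let $x>0$ be in the support of $V$. As $\Delta\to0$, then $T\to\infty$, then $h\to0$, in probability,*

$$\widehat\theta^1(x)\to m(x)+\lambda\mu,\qquad \widehat\theta^2(x)\to\Lambda^2(x)+2\lambda\mu^2,\qquad \widehat\theta^j(x)\to j!\,\lambda\mu^j\quad(j\ge3).$$

**Remark 1.** These are the infinitesimal moments of the one-factor model (1), from which BR solve for $\mu$, $\lambda$, $\Lambda^2$ and $m$. We use the true spot variance, so nothing below is caused by measurement error or discretization.

**Remark 2.** Reproduction does not mean that the two processes have the same law. In (1), $Q_t$ equals $\Lambda^2(V_t)$. In a superposition this need only hold on average given $V_t$. Statistics that condition on more than the current variance may separate the two.

## 3 The continuous case: $dJ_t=0$

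In this section $\lambda=0$. A *linear drift* means $m(x)=\kappa_0(\bar v-x)$ with $\kappa_0,\bar v>0$.

**Assumption 1.** *The function $G(x)=C\exp\int_1^x(m/a)$ tends to zero at $0$ and at $\infty$. For a suitable $C$, $p=G/a$ is a probability density, and $\int(x+|m|)\,p\,dx<\infty$.*

This is a boundary condition on the stationary density $p$ of (1). Since $G'=mp$, it implies that, for $V\sim p$,

$$\mathbf E\,m(V)=0,\qquad \mathbf E_um(V)=u\,\mathbf E_ua(V). \tag{6}$$

A law on $[0,\infty)$ is a *generalized gamma convolution* (GGC) if it is a weak limit of sums of independent gamma variables. These laws form Thorin's class.

**Theorem 2 (Characterization for independent factors.)** *A specification without jumps is reproduced by a superposition if and only if Assumption 1 holds and, for $V\sim p$,*

$$\mathbf E_uV=\int\frac{U(dc)}{1+cu},\qquad \mathbf E_ua(V)=\int\frac{c\,\bar B(dc)}{1+cu}\qquad(u>0) \tag{7}$$

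*for two mutually absolutely continuous finite measures $U,\bar B$ on $(0,\infty)$. The total of the superposition then has density $p$.*

*For a linear drift, these conditions reduce to Assumption 1 and the requirement that $p$ be a GGC. All speeds can then be taken equal to $\kappa_0$.*

**Remark 3.** The measures in (7) are unique. The measure $U$ distributes mean variance across factor scales, and $d\bar B/dU$ is the average speed at each scale. Under an affine reading, $m$ and $\Lambda^2$ thus identify a spectrum of factors.

The next result gives a condition that can be read off the diffusion function. A *complete Bernstein function* (CBF) has the form

$$g(x)=g_0+g_1x+\int_{(0,\infty)}\frac{x}{x+t}\,\sigma(dt),$$

where $g_0,g_1\ge0$ and $\sigma$ is a positive measure with $\int(1+t)^{-1}d\sigma<\infty$. Examples are $x^\delta$ for $0\le\delta\le1$, $\log(1+x)$ and $x/(1+x)$.

**Theorem 3 (Linear drift.)** *Let $\lambda=0$ and let the drift be linear. If $\Lambda^2(x)/x$ is a CBF, the specification is reproduced by a superposition with common speed $\kappa_0$. The function $\Lambda^2(x)=sx^\gamma$ is reproduced if and only if $1\le\gamma\le2$.*

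**Remark 4.** With a common speed, $\beta_t=\kappa_0(\bar v-V_t)$ path by path. Forecasts of variance at every horizon are then linear in $V_t$, and observing the individual factors would not improve them.

Exponents above two call for stronger mean reversion.

**Theorem 4 (Large exponents.)** *Let $\lambda=0$, $\gamma\ge2$ and $b,\kappa_0,s>0$. The specification $m(x)=b-\kappa_0x^{\gamma-1}$, $\Lambda^2(x)=sx^\gamma$ is reproduced by a superposition.*

## 4 Adding variance jumps: $dJ_t\neq0$

Adding an independent jump factor would change both the law of $V$ and its diffusion function. The next theorem rearranges the factors so that neither changes.

**Theorem 5 (Jumps at any constant intensity.)** *Let $(m_0,\Lambda^2)$ be reproduced without jumps, with $p$ and $U$ as in Theorem 2. Suppose that $U((\mu,\infty))>0$, which holds for every $\mu$ if $p$ has no finite exponential moment. Put*

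$$q(x)=\frac1{p(x)}\int_0^xp(z)e^{-(x-z)/\mu}\,dz.$$

*Then, for every $\lambda>0$, the specification $(m_0-\lambda q,\Lambda^2,\lambda,\mu)$ is reproduced by a superposition whose total has density $p$.*

For the GARCH diffusion of Nelson (1990), a different construction avoids the drift correction.

**Theorem 6 (Linear drift with jumps.)** *Any linear drift, together with $\Lambda^2(x)=sx^2$ and any $\lambda,\mu>0$, is reproduced by a superposition with common speed $\kappa_0$.*

We can now answer the question for CEV functions.

**Theorem 7 (CEV with jumps.)** *Let $\gamma,s,\mu>0$ and $\lambda\ge0$.*

*(i) There is a drift $m$ such that $(m,sx^\gamma,\lambda,\mu)$ is reproduced by a superposition if and only if $\gamma\ge1$.*

*(ii) If $1<\gamma\le2$, one may take $m(x)=\kappa_0(\bar v-x)-\lambda q(x)$ with arbitrary $\kappa_0,\bar v>0$. The function $q$ is bounded, with $q(0+)=0$ and $q(\infty)=\mu$.*

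*(iii) If $\gamma>1$ and $(m,sx^\gamma,\lambda,\mu)$ is reproduced, there are finite superpositions with the same $\lambda$ and $\mu$ whose drift and diffusion functions converge to $m$ and $sx^\gamma$ uniformly on compact subsets of $(0,\infty)$.*

**Remark 5.** BR obtain $\mu$, $\lambda$ and $\Lambda^2$ from the moments of orders two to four. Applied to the moments of the affine model in (ii), with $\gamma=3/2$ and $s=0.1$, their scheme returns exactly $0.1x^{3/2}$. Their parametric fit (their footnote 16) also imposes a linear drift. We match that last feature only up to the term $\lambda q$.

## 5 Interacting factors

We return to continuous models and drop independence. Consider a stationary affine diffusion on $\mathbb R_+^d$,

$$dX^i_t=\Big(b_i+\sum_jA_{ij}X^j_t\Big)dt+\sqrt{2s_iX^i_t}\,dW^i_t,\qquad V=\sum_iw_iX^i. \tag{8}$$

The $W^i$ are independent and $b_i,s_i,w_i\ge0$. The matrix $A$ has nonnegative off-diagonal entries and eigenvalues with negative real parts. As before, $\beta$ and $Q$ are the drift and the quadratic variation rate of $V$.

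Call a specification satisfying Assumption 1 an *affine limit* if, along some sequence of models (8) of any dimensions,

$$\mathbf E\big[(1,\beta,Q)\,e^{-uV}\big]\to\int(1,m,\Lambda^2)\,e^{-ux}p\,dx\qquad\text{for all }u>0.$$

A law belongs to *Bondesson's class* if $-\log\mathbf Ee^{-uV}$ is a CBF. This class strictly contains Thorin's.

**Theorem 8 (Characterization for interacting factors.)** *A specification with linear drift and no jumps that satisfies Assumption 1 is an affine limit if and only if $p$ belongs to Bondesson's class.*

The two characterizations yield simple restrictions. Let

$$\varepsilon=\frac{\mathrm{Cov}(\Lambda^2(V),V)}{\mathrm{Var}\,V}\cdot\frac{\mathbf EV}{\mathbf E\Lambda^2(V)}$$

be the elasticity, at the mean, of the least-squares line through the diffusion function.

**Corollary 1 (Restrictions on the diffusion function.)** *Let the drift be linear, let $\lambda=0$, and let Assumption 1 hold with $\mathbf EV^3<\infty$.*

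*(i) If the specification is reproduced by a superposition, then $\varepsilon\ge1$, with equality only if $\Lambda^2$ is proportional to $x$.*

*(ii) If it is an affine limit, then $\varepsilon\ge3/4$. The constant is sharp.*

*(iii) If $\Lambda^2(x)=o(x)$ as $x\to\infty$, it is not an affine limit.*

**Remark 6.** In case (i), $\varepsilon-1$ is the squared coefficient of variation of the scale $c$ under $U/\bar v$. Any heterogeneity of scale therefore pushes the elasticity above one, which is the direction found in the data.

## 6 Leverage effects

Return to superpositions. Let each factor contribute its own Brownian shock to returns, with variance rate $X$ and with correlation $r(\kappa,c)\in[-1,1]$ to the factor's shock. The continuous covariation of log price and variance then has rate

$$C_t=\int r\sqrt{2\kappa c}\,dX_t.$$

The leverage function of BR corresponds to $\rho(V)=\mathbf E[C|V]/(\sqrt V\Lambda(V))$.

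**Theorem 9 (Leverage at low variance.)** *Let a superposition, with or without jumps, have diffusion function $sx^\gamma$ with $\gamma>1$. For every choice of correlations and every $\epsilon>0$,*

$$\mathbf P\big(V<\epsilon,\ |\rho(V)|<\epsilon\big)>0.$$

*In particular, $\rho$ is not a nonzero constant, and $\rho(0+)=0$ if this limit exists.*

**Remark 7.** The diffusion and leverage functions together can therefore reject independent affine factors in cases where the diffusion function alone cannot. The restriction concerns only the limit of small variance.

## 7 Conclusions

A CEV diffusion function with exponent above one is evidence against a single square-root factor. It does not by itself reject affine dynamics, whether or not exponential jumps are allowed for, because sums of independent square-root factors produce every such function. Evidence against affine structure has to come from other features, such as those in Corollary 1 and Theorem 9, or from statistics that condition on more than the level of variance. The case of an exactly linear drift with jumps and $1<\gamma<2$ remains open.

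## A Appendix A: Superpositions and gamma convolutions

A function $f$ on $(0,\infty)$ is *Stieltjes* if $uf(u)$ is a CBF. Equivalently, $f(u)=f_\infty+\int_{[0,\infty)}(u+t)^{-1}\sigma(dt)$ with $f_\infty\ge0$ and $\sigma$ a positive measure. Write $\phi_Y(u)=\mathbf Ee^{-uY}$. We use the following published facts. For (F1)–(F3), see Schilling et al. (2012, Chapters 2, 6, 7 and 9).

**(F1)** Stieltjes functions and CBFs form convex cones closed under pointwise limits. For $g\not\equiv0$, the following are equivalent: $g$ is a CBF, $1/g$ is Stieltjes, $u/g(u)$ is a CBF. The composition of two CBFs, or of two nonzero Stieltjes functions, is a CBF.

**(F2)** A bounded Stieltjes function is uniquely of the form $\int(1+cu)^{-1}\omega(dc)$, with $\omega$ a finite measure on $[0,\infty)$. The total mass of $\omega$ is $f(0+)$, and $\omega\{0\}=f(\infty)$.

**(F3)** $Y\ge0$ is a GGC if and only if $-\phi_Y'/\phi_Y$ is Stieltjes. Equivalently, $-\log\phi_Y(u)=d_0u+\int\log(1+u/t)\,\mathcal T(dt)$ for some $d_0\ge0$ and positive measure $\mathcal T$. The class is closed under independent sums and weak limits.

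**(F4)** (Bondesson, 1992, Theorem 5.1.2.) A probability density on $(0,\infty)$ is a GGC if it is a pointwise limit of functions $Cx^{\nu-1}\prod_{i\le n}(1+x/t_i)^{-\nu_i}$ with positive parameters.

**(F5)** (Bondesson, 2015.) The product of two independent GGC variables is a GGC.

**Lemma A.1.** *For $B,N$ as in Definition 1, there is a stationary ergodic measure-valued process $X$ satisfying (2) and (3), with $\mathbf P(V>0)=1$.*

**Proof.** Suppose first that $B$ and $N$ are carried by a compact subset of $E$. Let $X$ be the superprocess with immigration and without spatial motion (Li, 2011, Chapter 9) with transition law

$$-\log\mathbf E\big[e^{-\int f\,dX_t}\,\big|\,X_0\big]=\int v_t\,dX_0+\int_0^t\Big(\int v_\tau\,dB+\int\frac{\mu v_\tau}{1+\mu v_\tau}\,dN\Big)d\tau,$$

where $\dot v=-\kappa v(1+cv)$ and $v_0=f$. Its martingale problem gives (2). Since $v_t\to0$ exponentially and uniformly for bounded $f$, there is a stationary version, and it is mixing. Changing variables from $\tau$ to $v$ gives its law:

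$$-\log\mathbf Ee^{-\int f\,dX}=\int_E\int_0^{f}\frac{dv}{\kappa(1+cv)}\Big(dB+\frac{\mu\,dN}{1+\mu v}\Big). \tag{9}$$

In general, partition $E$ into countably many relatively compact sets $E_n$, and add independent stationary processes built from the restrictions of $B$ and $N$. The sum is ergodic, has finite mean mass, and satisfies (9). By (2) for the $n$-th piece,

$$\mathbf E|M^{(n)}_T|\le2\int_{E_n}\kappa^{-1}d\Pi_0+2T\,\Pi_0(E_n),$$

which is summable. By Doob's inequality, $\sum_nM^{(n)}$ converges locally uniformly in probability to a continuous martingale. The brackets add by independence, so (2) holds for the sum.

Differentiating (9) at the constant function $u$ in a bounded direction $f\ge0$ gives (3). Monotone convergence extends it to all Borel $f\ge0$. Since $B\ne0$, the right side of (9) at $f\equiv u$ diverges as $u\to\infty$, so $\mathbf P(V=0)=0$. ■

**Lemma A.2.** *Let $Y>0$ be a GGC, and let $f$ be a nonzero Stieltjes function with $\mathbf Ef(Y)<\infty$. Then $u\mapsto\mathbf E[f(Y)e^{-uY}]/\phi_Y(u)$ is a CBF.*

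**Proof.** We use the standard gamma-process representation (James et al., 2008). Let $\Gamma$ be a gamma random measure with shape measure $\mathcal T$, and put

$$Y(u)=d_0+\int\frac{\Gamma(dt)}{t+u}.$$

The Laplace transform of $Y(u)$ at $z$ is $\phi_Y(u+z)/\phi_Y(u)$. So the function in question is $\mathbf Ef(Y(u))$.

Almost surely, $Y(\cdot)$ is a nonzero Stieltjes function, and $f(Y(\cdot))$ is a CBF by (F1). Its expectation is finite and continuous in $u$. By the strong law and monotonicity, that expectation is a pointwise limit of averages of independent copies. It is therefore a CBF. ■

Below, $\zeta_\alpha$ denotes a Pareto variable, independent of everything else, with $\mathbf P(\zeta_\alpha>x)=x^{-\alpha}$ for $x\ge1$. By (F4), $\zeta_\alpha-1$ is a GGC, and hence so is $\zeta_\alpha$.

**Lemma A.3.** *If $Y$ is a GGC, there is a probability measure $\omega_Y$ on $[0,\infty)$ such that*

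$$\frac{\phi_{\zeta_\alpha Y}(u)}{\phi_Y(u)}=\int\frac{\omega_Y(dc)}{1+cu}.$$

**Proof.** Let $\chi(u)=\phi_{\zeta_\alpha Y}(u)=\int_0^\infty e^{-t}\phi_Y(ue^{t/\alpha})\,dt$. Integration by parts gives $\phi_Y=\chi-u\chi'/\alpha$. By (F5) and (F3), $-\chi'/\chi$ is Stieltjes. Thus

$$\phi_Y/\chi=1+(u/\alpha)(-\chi'/\chi)$$

is a CBF. Its reciprocal is Stieltjes and tends to one at zero, so (F2) applies. ■

**Lemma A.4.** *Let a superposition have diffusion function $sx^\gamma$ with $\gamma>0$. Then $\gamma\ge1$, $B\{c=0\}=0$, and $y(u)\asymp u^{-1/\gamma}$ for $u\ge1$. Moreover, the variance of $V$ under $\mathbf P_u$ is at most $2y(u)/u$.*

**Proof.** Let $u\ge1$. By (4),

$$uy(u)\ge\int\frac{dB}{\kappa(1+c)}>0. \tag{10}$$

The $j$-th cumulant of $V$ under $\mathbf P_u$ is $(-1)^{j-1}y^{(j-1)}(u)$. Differentiating (4) shows that it lies between $0$ and $j!\,y(u)/u^{j-1}$. This proves the variance bound.

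With (10), it also gives $\mathbf E_uV^n\le C_ny^n$ for every positive integer $n$. The Paley–Zygmund inequality then bounds $\mathbf P_u(V>y/2)$ from below. Hence $\mathbf E_ua(V)\asymp y^\gamma$.

By (4), $u\mathbf E_ua(V)\le\Pi_0(E)$. Thus $y(u)\to0$, which forces $B\{c=0\}=0$. Consequently

$$u\mathbf E_ua(V)\ge\int\frac{c}{1+c}\,dB>0,$$

and $y^\gamma\asymp1/u$. Comparison with (10) yields $\gamma\ge1$. ■

## B Appendix B: Proofs

**Proof of Theorem 1.** Put $k(v)=K((v-x)/h)$. As $\Delta\to0$, the denominator converges to $\int_0^Tk(V_t)\,dt$. The numerator converges in probability to $\int_0^Tk(V_{t-})\,dV_t$ for $j=1$, and to $\int_0^Tk(V_{t-})\,d[V]_t$ for $j=2$ (Protter, 2005, Chapter II). For $j\ge3$ it converges to $\sum_{t\le T}k(V_{t-})(V_t-V_{t-})^j$, because there are finitely many jumps and the continuous part has vanishing $j$-th variation.

By (4), $\mathbf E[k(V)Q]<\infty$. The integral against $M$ and the compensated jump sums therefore have variances of order $T$. By the ergodic theorem, the ratio converges as $T\to\infty$ to $\mathbf E[k(V)\theta^j(V)]/\mathbf Ek(V)$, where $\theta^j$ is the claimed limit. Continuity of $\theta^j$ completes the proof as $h\to0$. ■

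**Proof of Theorem 2.** *Necessity.* Let $\pi$ be the law of $V$ and put $G(x)=\int_{(0,x]}m\,d\pi$. By (3), $m(V)$ is integrable with mean zero, so $G(0+)=G(\infty)=0$. Equation (5) reads

$$\int e^{-ux}a\,d\pi=\frac1u\int e^{-ux}m\,d\pi=\int e^{-ux}G\,dx.$$

Thus $a\,d\pi=G\,dx$. So $\pi$ has density $p=G/a$, and $G'=mG/a$. Since $V$ is integrable, Assumption 1 holds.

Let $U$ and $\bar B$ be the images of $\kappa^{-1}B$ and $B$ under $(\kappa,c)\mapsto c$. They are mutually absolutely continuous, and (4) gives (7). They do not charge zero, because $U\{0\}=y(\infty)$ is the left endpoint of the support of $p$.

*Sufficiency.* Let $\kappa(c)=d\bar B/dU$, and let $B$ be the image of $\bar B$ under $c\mapsto(\kappa(c),c)$. By (4) and (7), the Laplace transforms of the total and of $p$ have the same logarithmic derivative. So the total has density $p$.

The second equality in (7) now gives $\mathbf E[Qe^{-uV}]=\mathbf E[\Lambda^2(V)e^{-uV}]$. Equations (5) and (6) give $\mathbf E[\beta e^{-uV}]=\mathbf E[m(V)e^{-uV}]$. Uniqueness of Laplace transforms identifies both conditional expectations.

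*Linear drift.* By (6), $\mathbf EV=\bar v$. By (F2) and (F3), the first representation in (7) exists exactly when $p$ is a GGC, and $U$ then has mass $\bar v$. In that case (6) gives

$$\mathbf E_ua(V)=\frac{\kappa_0}{u}\big(\bar v-\mathbf E_uV\big)=\int\frac{c\,\kappa_0U(dc)}{1+cu}.$$

So the second representation holds with $\bar B=\kappa_0U$. ■

**Proof of Theorem 3.** Write $a(x)=\kappa_0xg(x)$ with $g$ a CBF. Then

$$G(x)=C\exp\int_1^x\frac{\bar v-z}{zg(z)}\,dz.$$

Since $g(z)\le g(1)\max(1,z)$, the function $G$ vanishes at both ends. It is unimodal, so $|m|G/a=|G'|$ is integrable. Outside a neighborhood of $\bar v$, $|m(x)|$ dominates a multiple of $1+x$. Hence Assumption 1 holds.

The Stieltjes function $1/g$ is a locally uniform limit of finite sums $\sum_i\sigma_i/(z+t_i)$ with $\sigma_i,t_i>0$. Also,

$$\frac{\bar v-z}{z(z+t)}=\frac{\bar v/t}{z}-\frac{1+\bar v/t}{z+t}.$$

So $G$ is a pointwise limit of functions of the form in (F4). The same is true of the integrable function $G(x)e^{-\epsilon x}$, for any $\epsilon>0$. After normalization, this function is therefore a GGC density.

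Apply Lemma A.2 to that density with $f=1/g$. The integrability condition holds because $G/g=\kappa_0xp$. Letting $\epsilon\to0$, we find that

$$R(u)=\frac{\int e^{-ux}(G/g)\,dx}{\int e^{-ux}G\,dx}=\frac{\kappa_0\,\mathbf E_uV}{\mathbf E_ua(V)}$$

is a CBF. By (6),

$$\frac{\bar v}{\mathbf E_uV}=1+\frac u{R(u)}.$$

The right side is a CBF by (F1). So $\mathbf E_uV$ is Stieltjes, $p$ is a GGC, and Theorem 2 applies.

For $\Lambda^2=sx^\gamma$, this covers $1\le\gamma\le2$. If $\gamma<1$ then $G(0+)>0$, and if $\gamma>2$ then $G(\infty)>0$. In both cases Assumption 1 fails. ■

**Proof of Theorem 4.** Put $\nu=\gamma-1\ge1$, $\alpha=2\kappa_0/s$ and $k=1+\alpha/\nu$. Then

$$G(x)\propto x^{-\alpha}\exp\Big(-\frac{2b}{s\nu}x^{-\nu}\Big).$$

So $p$ is the density of a constant multiple of $\Gamma_k^{-1/\nu}$, where $\Gamma_k$ is gamma with shape $k$. Since $k>1$ and $\nu\ge1$, Assumption 1 holds.

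*Step 1: the first representation in (7).* By Gauss's product formula, for imaginary $z$,

$$\mathbf E\,\Gamma_k^{-z/\nu}=\frac{\Gamma(k-z/\nu)}{\Gamma(k)}=\lim_nn^{-z/\nu}\prod_{j=0}^n\frac{\nu(k+j)}{\nu(k+j)-z}.$$

Thus $V$ is a weak limit of rescaled products of independent Pareto variables. It is a GGC by (F5) and (F3). (This product device is known; see Bosch and Simon, 2016.) By (F2), the first representation holds.

*Step 2: the second representation.* The same Mellin transform gives

$$\frac{\mathbf EV^{\nu+z}}{\mathbf EV^\nu}=\frac{\alpha}{\alpha-z}\,\mathbf EV^z.$$

So $x^\nu p(x)/\mathbf EV^\nu$ is the density of $\zeta_\alpha V$. By Lemma A.3,

$$Z(u):=\frac{\mathbf E_uV^\nu}{\mathbf EV^\nu}=\int\frac{\omega_V(dc)}{1+cu},$$

and $\omega_V\{0\}=Z(\infty)=0$. By (6), $\kappa_0\mathbf EV^\nu=b$ and $u\mathbf E_ua(V)=b(1-Z(u))$. Hence the second representation holds with $\bar B=b\,\omega_V$.

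*Step 3: mutual absolute continuity.* The functions $p$ and $x^\nu p$ are analytic in $\log x$ and bounded for $|x|\ge1$. In their Laplace integrals, replace $[1,\infty)$ by the unit arc from $1$ to $e^{-i\vartheta}$ followed by the ray $e^{-i\vartheta}[1,\infty)$. As $\vartheta$ runs from $0$ to $\pi$, this continues both transforms analytically through the upper half-plane and across $(-\infty,0)$.

The continuation of $\phi_V$ has no zero on $(-\infty,0)$. Just above such a zero, $-\phi_V'/\phi_V$ would have positive imaginary part, which is impossible for a Stieltjes function.

Hence $\mathbf E_uV$ and $Z(u)$ both continue analytically across $(-\infty,0)$. By Stieltjes inversion, $U$ and $\bar B$ have real-analytic densities on $(0,\infty)$. Neither measure is zero, so both are equivalent to Lebesgue measure. Theorem 2 applies. ■

**Proof of Theorem 5.** Start from the superposition built in the proof of Theorem 2, with speeds $\kappa(c)$. Let $I=(\mu,\infty)$ and $0<\epsilon<1$. For $c\in I$, reduce the inflow of type $(\kappa(c),c)$ by $\epsilon\bar B(dc)$, and give that type the jump intensity

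$$N_1(dc)=\frac\epsilon\mu\Big(1-\frac\mu c\Big)\bar B(dc).$$

Choose $\epsilon$ so small that $\lambda_0=\lambda-N_1(I)>0$.

We use (4) and the identity

$$\frac{1-\mu/c}{(1+\mu u)(1+cu)}=\frac1{1+cu}-\frac{\mu/c}{1+\mu u}.$$

They show that the change lowers $y(u)$ by $D_1/(1+\mu u)$ and lowers $\frac12\mathbf E_uQ$ by $\mu D_2/(1+\mu u)$, where

$$D_1=\epsilon\mu\int_I\frac{U(dc)}c>0,\qquad D_2=\epsilon\bar B(I)>0.$$

Now add two independent factors.

- The first has no jumps, scale $\mu$, inflow $D_2$ and speed $2D_2/D_1$. It restores the loss in $\frac12\mathbf E_uQ$ and half of the loss in $y$.
- The second has scale zero, no inflow, jump intensity $\lambda_0$ and speed $2\mu\lambda_0/D_1$. It restores the other half of the loss in $y$ and adds nothing to $Q$.

The resulting superposition has intensity $\lambda$ and the original functions $y(u)$ and $\mathbf E_uQ$. Its total therefore has density $p$ and diffusion function $\Lambda^2$. Since $\mathbf E_uq(V)=\mu/(1+\mu u)$, equations (5) and (6) give

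$$\mathbf E_u\beta=\mathbf E_u[m_0(V)-\lambda q(V)],$$

which identifies the drift.

Finally, if $U(I)=0$, then $\log\mathbf Ee^{zV}=-\int c^{-1}\log(1-cz)\,U(dc)$ is finite for $0<z<1/\mu$. This proves the statement about exponential moments. ■

**Proof of Theorem 6.** Equation (1) is now linear. It has the stationary solution

$$V_t=\int_{-\infty}^te^{\sqrt s(W_t-W_\tau)-(\kappa_0+s/2)(t-\tau)}\,(\kappa_0\bar v\,d\tau+dJ_\tau),$$

with mean $\bar v+\ell$, where $\ell=\lambda\mu/\kappa_0$. Let $\phi$ be its Laplace transform, and put

$$y=-\phi'/\phi,\qquad \alpha=2\kappa_0/s,\qquad F(u)=\bar v+\frac{\ell}{1+\mu u}.$$

Itô's formula for $e^{-uV_t}$ and stationarity give

$$\frac u\alpha\phi''=\phi'+F\phi,\qquad\text{equivalently}\qquad uy'=uy^2-\alpha(F-y). \tag{11}$$

*Step 1: $V$ is a GGC.* For $0<\delta<1/\alpha$ and $f\ge0$, define

$$S_\delta f(u)=(1-\alpha\delta)\frac{f(e^\delta u)}{1+\delta uf(e^\delta u)}+\alpha\delta F(u).$$

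This map preserves Stieltjes functions. Indeed, $F$ is Stieltjes, and for nonzero Stieltjes $f$ the fraction is the reciprocal of the CBF $1/f(e^\delta u)+\delta u$.

By (11), $S_\delta y=y+O(\delta^2)$ uniformly on compact subsets of $(0,\infty)$. For nonnegative $f_1,f_2$,

$$|S_\delta f_1-S_\delta f_2|(u)\le(1-\alpha\delta)\,|f_1-f_2|(e^\delta u).$$

Fix $\tau>0$, take $\delta=\tau/n$, and iterate $n$ times from the zero function. Since $0\le y\le\bar v+\ell$,

$$\limsup_{n\to\infty}\ \sup_{u\in H}\big|S^n_{\tau/n}0-y\big|(u)\le e^{-\alpha\tau}(\bar v+\ell)$$

for every compact $H\subset(0,\infty)$. Letting $\tau\to\infty$ exhibits $y$ as a pointwise limit of Stieltjes functions. So $V$ is a GGC.

*Step 2: the factors.* By (11), the bounded function $f=-\phi'$ satisfies $f-uf'/\alpha=F\phi$. Integrating the derivative of $t\mapsto e^{-t}f(ue^{t/\alpha})$ over $(0,\infty)$ gives

$$-\phi'(u)=\mathbf E\big[(F\phi)(u\zeta_\alpha)\big]=\bar v\,\phi_{\zeta_\alpha V}(u)+\ell\,\phi_{\zeta_\alpha(V+\xi)}(u),$$

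where $\xi$ is an independent exponential variable with mean $\mu$. Both $V$ and $V+\xi$ are GGCs. Dividing by $\phi$ and using Lemma A.3,

$$y(u)=\bar v\int\frac{\omega_V(dc)}{1+cu}+\frac{\ell}{1+\mu u}\int\frac{\omega_{V+\xi}(dc)}{1+cu}.$$

Take the superposition with common speed $\kappa_0$, inflow $\kappa_0\bar v\,\omega_V(dc)$ and jump intensity $\lambda\,\omega_{V+\xi}(dc)$. By (4), its total has the law of $V$. By (2), its drift is $\kappa_0(\bar v-V)$. By (5) and (11),

$$\frac u2\mathbf E_uQ=\kappa_0(F-y)=\frac{us}2\mathbf E_uV^2.$$

Hence $\mathbf E[Q|V]=sV^2$. ■

**Proof of Theorem 7.** *(i) and (ii).* Necessity is in Lemma A.4. For $\gamma=1$, a single factor suffices.

For $\gamma>1$, start from Theorem 3 if $\gamma\le2$ and from Theorem 4 otherwise, and call the drift $m_0$. In both cases $p'/p=(m_0-a')/a$ is positive near zero and tends to zero at infinity. So $p$ has no finite exponential moment, and Theorem 5 applies.

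Near zero, $p$ is increasing, so $q(x)\le x$. At infinity, l'Hôpital's rule gives $\lim q=\lim(p'/p+1/\mu)^{-1}=\mu$. Being continuous, $q$ is bounded.

*(iii).* Choose finitely supported $B_d,N_d$ with the same total masses as $B,N$, such that $(1+\kappa^{-1})B_d\to(1+\kappa^{-1})B$ weakly, and likewise for $N_d$. Rescaled empirical measures have these properties almost surely. By (4), the totals $V_d$ converge in law to $V$.

By Lemma A.4, $uy(u)\to\infty$ and $B\{c=0\}=0$. The contribution of $N$ to $uy(u)$ is at most $\int\kappa^{-1}dN$. Hence $\int(\kappa c)^{-1}dB=\infty$.

For some $c_1>0$ and all large $d$, the variable $V_d$ therefore contains independent gamma summands with scales above $c_1$ and total shape at least two. This gives

$$|\mathbf Ee^{izV_d}|\le(1+c_1^2z^2)^{-1}.$$

By Fourier inversion, the densities $p_d$ converge uniformly on $\mathbb R$ to a uniformly continuous density $p$ of $V$.

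By (4), $xp$ is the convolution of $p$ with a measure that dominates a nonzero mixture of exponential laws. Since $y(\infty)=0$, the support of $p$ reaches zero. Thus $p>0$ on $(0,\infty)$.

Finally, by (3),

$$a_dp_d=p_d*\eta_d,\qquad m_dp_d=B(E)\,p_d-p_d*\tilde\eta_d.$$

Here $\eta_d$ and $\tilde\eta_d$ are the positive measures on $[0,\infty)$ with Laplace transforms $\int c(1+cu)^{-1}d\Pi_u^d$ and $\int(1+cu)^{-1}d\Pi_u^d$. These transforms converge to their counterparts for $(B,N)$, so the measures converge vaguely. The convolutions therefore converge locally uniformly. Dividing by $p_d$ finishes the proof. ■

**Proof of Theorem 8.** *Necessity.* For model (8), the affine transform formula (Duffie et al., 2003) gives, in the stationary limit,

$$-\log\mathbf Ee^{-uV}=\int_0^\infty\sum_ib_iv_i(t)\,dt,\qquad \dot v_i=\sum_jA_{ji}v_j-s_iv_i^2,\qquad v_i(0)=uw_i.$$

Split this equation into its linear and quadratic parts. The linear flow $e^{tA^\top}$ has nonnegative entries. The quadratic flow is $v_i\mapsto v_i/(1+ts_iv_i)$. By (F1), both flows preserve vectors of CBFs of $u$.

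By the Lie–Trotter formula, each $v_i(t)$ is a CBF of $u$. So is the integral, and so is any pointwise limit of such integrals.

*Sufficiency.* We use only models with $\beta=\kappa_0(\bar v-V)$. For these, Itô's formula gives $\mathbf E[Qe^{-uV}]=(2/u)\mathbf E[\beta e^{-uV}]$. It is therefore enough to approximate the law of $V$ weakly.

By (F2), applied to $-u^{-1}\log\phi_V(u)$,

$$-\log\phi_V(u)=\int\frac{u}{1+cu}\,\mathcal U(dc), \tag{12}$$

where $\mathcal U$ has mass $\bar v$. By discretizing $\mathcal U$ and adding independent models, we may assume $\mathcal U=\bar v\delta_c$ with $c>0$.

Take $n+1$ factors with unit weights, each decaying at rate $\kappa_0$. The first receives the inflow $\kappa_0\bar v$. For $i\le n$, factor $i$ also passes its mass to factor $i+1$ at rate $L$, and has $s_i=Lc/n$. The last factor has $s_{n+1}=\kappa_0c$. The total has the required drift, and

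$$\dot v_{n+1}=-\kappa_0v_{n+1}(1+cv_{n+1}),\qquad \dot v_i=-\kappa_0v_i+L\Big(v_{i+1}-v_i-\frac cnv_i^2\Big)\quad(i\le n),$$

with $0\le v_i(t)\le ue^{-\kappa_0t}$.

Let $g_n$ be the inverse of $z\mapsto z+cz^2/n$ on $[0,\infty)$. Put $\bar z_{n+1}=v_{n+1}$ and $\bar z_i=g_n(\bar z_{i+1})$. We claim that $v_i\to\bar z_i$ locally uniformly in $t>0$ as $L\to\infty$.

If the claim holds for $i+1$, the bounded difference $e=v_i-\bar z_i$ satisfies

$$\dot e=-L\big(1+\tfrac cn(v_i+\bar z_i)\big)e+o(L)$$

locally uniformly in $t>0$. Hence $e\to0$, and the claim follows by backward induction.

The $n$-fold iterate of $g_n$ is the implicit Euler scheme for $\dot z=-cz^2$ on $[0,1]$, so it converges to $z/(1+cz)$. Let $L\to\infty$ and then $n\to\infty$. By dominated convergence,

$$\kappa_0\bar v\int_0^\infty v_1\,dt\ \to\ \kappa_0\bar v\int_0^\infty\frac{v_{n+1}}{1+cv_{n+1}}\,dt=\bar v\int_0^u\frac{dv}{(1+cv)^2}=\frac{\bar vu}{1+cu},$$

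where $v_{n+1}$ depends on neither $L$ nor $n$. This is (12) for $\mathcal U=\bar v\delta_c$. ■

**Proof of Corollary 1.** Let $k_j$ be the cumulants of $V$. We have $a(x)p(x)=\kappa_0\int_x^\infty(z-\bar v)p(z)\,dz$. Fubini's theorem then gives $\mathbf Ea(V)=\kappa_0k_2$ and $\mathrm{Cov}(a(V),V)=\kappa_0k_3/2$. Thus

$$\varepsilon=\frac{k_1k_3}{2k_2^2}.$$

*(i).* By (7), $k_j=(j-1)!\int c^{j-1}dU$. The Cauchy–Schwarz inequality gives $\varepsilon\ge1$. Equality forces $U$ to be a point mass at some $c$. Then $p$ is a gamma density and $a(x)=\kappa_0cx$.

*(ii).* By (12), $k_j=j!\int c^{j-1}d\mathcal U$, and the same inequality gives $\varepsilon\ge3/4$.

For sharpness, take $-\log\phi_V(u)=u/(1+u)+\delta\log(1+u)$, which is a CBF. This scaled noncentral chi-square law has a positive continuous density $p$. With $\bar v=1+\delta$, the formula for $ap$ above defines a specification satisfying Assumption 1. As $\delta\to0$, $\varepsilon\to3/4$.

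*(iii).* If $a(x)=o(x)$, then $G$ decays faster than any exponential. Since $|m|p=|G'|$, all exponential moments of $V$ are finite. But (12) would give $\mathbf EV^j\ge k_j=j!\int c^{j-1}d\mathcal U$. As $V$ is not constant, $\mathcal U$ charges $(0,\infty)$. So $\mathbf Ee^{zV}$ would be infinite for large $z$, a contradiction. ■

**Proof of Theorem 9.** By (3),

$$\mathbf E_u|C|\le\int\frac{\sqrt{2\kappa c}}{\kappa(1+cu)}\,d\Pi_u.$$

On $\{\kappa c\ge\delta\}$, the integrand is at most $\sqrt{2/\delta}/u$. On $E_\delta=\{0<\kappa c<\delta\}$, write it as

$$\Big(\frac{2c}{1+cu}\Big)^{1/2}\Big(\frac1{\kappa(1+cu)}\Big)^{1/2}$$

and apply the Cauchy–Schwarz inequality. This gives

$$\mathbf E_u|C|\le\frac{\sqrt{2/\delta}\;\Pi_0(E)}u+\Big(\frac{2\,\Pi_0(E_\delta)\,y(u)}u\Big)^{1/2}.$$

We have $\Pi_0(E_\delta)\to0$ as $\delta\to0$. By Lemma A.4, $uy\to\infty$ and $1/u\asymp y^\gamma$. Hence

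$$\mathbf E_u\big[|\rho(V)|\sqrt V\Lambda(V)\big]\le\mathbf E_u|C|=o\big(y^{(1+\gamma)/2}\big)\qquad(u\to\infty).$$

By the variance bound in Lemma A.4, $\mathbf P_u(y/2<V<2y)\to1$. On that event, $\sqrt V\Lambda(V)\ge\sqrt s\,(y/2)^{(1+\gamma)/2}$. So both $V$ and $\rho(V)$ tend to zero in $\mathbf P_u$-probability. Each $\mathbf P_u$ is equivalent to $\mathbf P$, and the claim follows. ■
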